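\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\ee}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\qq}{\mathbb{Q}}
\newcommand{\dd}{\mathbb{D}}
\newcommand{\bb}{\mathbb{B}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}

\title[Transportation inequalities with unbounded diffusion coefficient]{Transportation inequalities under uniform metric for stochastic heat equations with dissipative drift and unbounded diffusion coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

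\begin{document}
\maketitle

\noindent{\bf Abstract.}
We consider the stochastic heat equation on $[0,T]\times[0,1]^d$ with drift $b$ and diffusion coefficient $\sigma$. The noise is white in time and non-negatively correlated in space, and its spectral measure $\lambda$ satisfies a reinforced Dalang condition. Talagrand's inequality ${\bf T_2}$ under the uniform metric is known for Lipschitz coefficients with $\sigma$ bounded. Suppose instead that $b'(z)\le L-\kappa|z|^{m-1}$, with $m\ge1$ and $\kappa>0$, and that $\sigma'$ is bounded or grows slowly enough. We prove ${\bf T_2}$, with a constant independent of the initial value, under the condition
\[
\sup_{z\in\rr}\ \sigma(z)^2\int_{\rr^d}\frac{\lambda(d\xi)}{1+|z|^{m-1}+|\xi|^2}<\infty .
\]
This condition is also necessary for such a uniform inequality when $|b'(z)|=O(|z|^{m-1})$ and $|\sigma(\pm z)|$ are eventually non-decreasing. For power-law noise and coefficients with $\sigma>0$, we find the exact threshold for ${\bf T_2}$ at each fixed initial value, and transportation inequalities with the optimal exponent on both sides of it.

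\section{Introduction}

This paper concerns Talagrand's transportation inequality for the equation
\begin{equation}\label{SPDE}
\begin{cases}
\partial_t u(t,x)=\Delta u(t,x)+b(u(t,x))+\sigma(u(t,x))\dot F(t,x), & t>0,\ x\in D,\\
u(t,x)=0, & x\in\partial D,\\
u(0,x)=u_0(x), & x\in\overline D,
\end{cases}
\end{equation}
when $\sigma$ is not bounded. Here $D=(0,1)^d$, and $u_0$ belongs to the space $E$ of continuous functions on $\overline D$ that vanish on $\partial D$.

The noise $F$ is a centered Gaussian noise on a filtered probability space $(\Omega,\FF,\{\FF_t\},\pp)$ satisfying the usual conditions. Its covariance is
\[
\ee[F(\varphi)F(\psi)]=\int_0^\infty ds\int_{\rr^d}f(dz)\int_{\rr^d}\varphi(s,y)\psi(s,y-z)\,dy,
\]
where $f\ne0$ is a non-negative, non-negative definite tempered measure. Thus $f$ is the Fourier transform of a non-negative tempered measure $\lambda$, the Fourier kernel being $e^{-2\pi i\xi\cdot x}$. For $t,a>0$ put
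\begin{equation}\label{def k}
k(t):=\int_{\rr^d}e^{-8\pi^2t|\xi|^2}\lambda(d\xi),\qquad
\Upsilon(a):=\int_0^\infty e^{-at}k(t)\,dt=\int_{\rr^d}\frac{\lambda(d\xi)}{a+8\pi^2|\xi|^2}.
\end{equation}
Our standing hypotheses are the following, with the convention $|z|^0=1$.
\begin{itemize}
\item[$(H'_\eta)$.] For some $\eta\in[0,1)$, we have $\sup_{0<t\le1}t^\eta k(t)<\infty$.
\item[(A1).] $b$ is locally Lipschitz, and for some $m\ge1$ and $\kappa,L>0$,
\[
b'(z)\le L-\kappa|z|^{m-1}\quad\text{for a.e. }z\in\rr.
\]
\item[(A2).] $\sigma$ is locally Lipschitz and $|\sigma'(z)|\le L(1+|z|)^\rho$ a.e., where either $\rho=0$ or
\[
0<\rho<\gamma_*:=\tfrac12(m-1)(1-\eta).
\]
\end{itemize}
Every pair of Lipschitz coefficients satisfies (A1) and (A2) with $m=1$ and $\rho=0$. Hypothesis $(H'_\eta)$ follows from the reinforced Dalang condition $\int(1+|\xi|^2)^{-\eta}\lambda(d\xi)<\infty$. We have $k(t)\asymp t^{-\eta}$ on $(0,1]$ in three standard cases: the Riesz kernel $f(dx)=|x|^{-2\eta}dx$ with $0<2\eta<2\wedge d$; space-time white noise, with $d=1$ and $\eta=1/2$; and bounded covariance functions, with $\eta=0$.

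Let $G_t(x,y)$ be the Dirichlet heat kernel of $D$, and write $G_t$ also for the semigroup. A solution of \eqref{SPDE} is a continuous adapted $E$-valued process such that, for all $(t,x)$, almost surely,
\begin{align*}
u(t,x)={}&G_tu_0(x)+\int_0^t\!\!\int_DG_{t-s}(x,y)b(u(s,y))\,dyds\\
&+\int_0^t\!\!\int_DG_{t-s}(x,y)\sigma(u(s,y))F(ds,dy).
\end{align*}

\medskip

Let $\mu,\nu$ be probability measures on a Polish metric space. For a cost function $\mathsf c\ge0$, set $\mathcal T_{\mathsf c}(\nu,\mu):=\inf_\pi\int\mathsf c\,d\pi$, where $\pi$ runs over the couplings of $\nu$ and $\mu$. When $\mathsf c$ is the $p$th power of the metric, this quantity is denoted by $W_p(\nu,\mu)^p$. The relative entropy $H(\nu|\mu)$ equals $\int\log\frac{d\nu}{d\mu}\,d\nu$ if $\nu\ll\mu$, and $+\infty$ otherwise. We write $\mu\in{\bf T_p}$, with constant $C$, if
\[
W_p(\nu,\mu)^2\le2C\,H(\nu|\mu)\quad\text{for all }\nu .
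\]
Clearly ${\bf T_2}$ implies ${\bf T_1}$. By the theorem of S. Bobkov and F. G\"otze \cite{BG}, ${\bf T_1}$ implies that every $1$-Lipschitz function $\varphi$ is integrable and satisfies
\begin{equation}\label{BG}
\int\exp\Big(\theta\Big(\varphi-\int\varphi\,d\mu\Big)\Big)d\mu\le e^{C\theta^2/2},\qquad\theta\in\rr.
\end{equation}

M. Talagrand \cite{Tal} proved ${\bf T_2}$ for Gaussian measures. The approach through the Girsanov transformation is due to D. Feyel and A. S. \"Ust\"unel \cite{FU} on the Wiener space, and to H. Djellout {\it et al.} \cite{DGW} for diffusions. \"Ust\"unel \cite{Ust} studied diffusions under the uniform metric, and gave a modified inequality for unbounded Lipschitz $\sigma$. For stochastic partial differential equations, results in Hilbert metrics were obtained by L. Wu and Z. Zhang \cite{WuZ}, B. Boufoussi and S. Hajji \cite{BH}, and R. Li and X. Wang \cite{LW}. See I. Bailleul {\it et al.} \cite{BHT} for singular equations.

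Under the uniform metric, D. Khoshnevisan and A. Sarantsev \cite{KS} treated additive space-time white noise, and S. Shang and T. Zhang \cite{SZ} treated the multiplicative case. Our starting point is the theorem of S. Shang and R. Wang \cite[Theorem 3.1]{SW}. It gives ${\bf T_2}$ for \eqref{SPDE} under the reinforced Dalang condition, when $b,\sigma$ are Lipschitz and $\sigma$ is bounded. Related results cover random initial values \cite{WZ}, the whole line \cite{LSZ} and mean reflection \cite{ZQ}. Recently, Shang and Zhang \cite{SZ26} obtained transportation inequalities for invariant measures. They allow dissipative drifts of polynomial growth, but still require $\sigma$ to be bounded. We know of no earlier ${\bf T_2}$ result for \eqref{SPDE} under the uniform metric that dispenses with this requirement.

Our aim is to determine how fast $\sigma$ may grow. Under the standing hypotheses, Theorem \ref{thm main} gives ${\bf T_2}$, uniformly in $u_0$, as soon as
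\begin{equation}\label{criterion}
\sup_{z\in\rr}\ \sigma(z)^2\,\Upsilon(1+|z|^{m-1})<\infty .
\end{equation}
For $m=1$ this says that $\sigma$ is bounded, so the theorem of \cite{SW} is a special case. Theorem \ref{thm iff} shows that \eqref{criterion} is necessary for the uniform inequality, provided that $|b'(z)|=O(|z|^{m-1})$ and $|\sigma(\pm z)|$ are eventually non-decreasing. Theorem \ref{thm power} assumes the same bound on $b'$, together with $k(t)\asymp t^{-\eta}$ and $\sigma(z)\asymp(1+|z|)^\gamma$. It shows that, for each fixed $u_0$, ${\bf T_2}$ holds exactly when $\gamma\le\gamma_*$.

Two earlier works on dissipative drifts are close to ours. M. Salins \cite{Sal} proved non-explosion for $\gamma<1+\gamma_*$, for noises that are diagonal in the eigenbasis, with an analogous exponent $\eta$. A. Moinat and H. Weber \cite{MW} proved, for bounded $\sigma$, tail bounds with exponent $2+(m-1)\alpha$ when the noise has regularity $\alpha-2$. In our setting this corresponds to exponents below $2+2\gamma_*$. Our inequalities reach that endpoint and allow growing $\sigma$.

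As in \cite{DGW,SW}, we compare the solution with a controlled solution. There the control term is estimated by $\sup|\sigma|$. Here we propagate it by the heat kernel killed at the rate of dissipation. At the critical growth, this bounds the contribution of each dyadic time scale, but the bounds are not summable. We sum the scales by means of a weight that depends on the future of the uncontrolled solution. The weight has bounded conditional moments, so it disappears when it is paired with an adapted control.

Section 2 contains the moment estimates. Section 3 contains the main results and their proofs. Some auxiliary lemmas are collected in the Appendix.

\section{Stochastic integrals and moment estimates}

We write $\|\cdot\|$ for the norm of $L^\infty(D)$, $\|u\|_{[0,t]}:=\sup_{s\le t}\|u(s)\|$, and $\bb(x,\ell)$ for a closed ball in $\rr^d$. Put
\[
\dd:=\{1,2,4,\dots\},\qquad a_R:=R^{m-1}.
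\]
The positive constants $c,C$ may change from line to line. They may depend on $d$, $T$, $f$, $b$, $\sigma$ and the exponents involved, but not on the initial value unless we say so.

\subsection{Stochastic integrals with respect to the noise}

Let $\HH$ be the Hilbert space generated by the Schwartz functions under the semi-inner product
\begin{equation}\label{inner}
\langle\varphi,\psi\rangle_\HH:=\int_{\rr^d}f(dz)\int_{\rr^d}\varphi(y)\psi(y-z)\,dy .
\end{equation}
The noise defines a cylindrical Wiener process $B$ on $\HH$, and integrals against $F$ coincide with It\^o integrals against $B$; see \cite{Dal,DQ}. If $\varphi$ is supported in $D$, then $\|\varphi\|_\HH^2\le f([-1,1]^d)\|\varphi\|_{L^2}^2$. Hence $L^2(D)$ is mapped continuously into $\HH$, and \eqref{inner} remains valid on it. The adjoint map $\Gamma:\HH\to L^2(D)$ satisfies
\[
\langle\varphi,h\rangle_\HH=\int_D\varphi\,\Gamma h\,dy,\qquad\varphi\in L^2(D),\ h\in\HH,
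\]
and $\Gamma h=f*h$ on $D$ when $h$ is a Schwartz function.

For $a\ge0$ and a predictable field $g$, define the damped stochastic convolution
\[
Z^a[g](t,x):=\int_0^t\!\!\int_De^{-a(t-s)}G_{t-s}(x,y)g(s,y)F(ds,dy).
\]
If $\tau$ is a stopping time, the continuous versions of $Z^a[g]$ and $Z^a[g\one_{(0,\tau]}]$ agree on $[0,\tau]$. All parabolic equations below are understood in the mild sense in $L^2(D)$, with Dirichlet boundary conditions. The stochastic Fubini theorem gives
\begin{equation}\label{damped}
(\partial_t-\Delta)\big(Z^0[g]-Z^a[g]\big)=aZ^a[g].
\end{equation}

\subsection{Moment estimates for the damped stochastic convolution}

The next estimate is a variant of those in \cite{Cer,SZ,SW,SZ26}. Like them, it rests on the factorization method \cite{DPZ}.

\begin{proposition}\label{prop conv}
Assume $(H'_\eta)$. Let $q>\frac2{1-\eta}$, $0\le\theta<\frac{1-\eta}2-\frac1q$ and $p>0$. Let $g$ be predictable, with $\int_0^1\|g(s)\|^qds<\infty$ a.s. Then $Z^a[g]$ has a continuous $E$-valued version on $[0,1]$, and
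\begin{equation}\label{conv}
\ee\|Z^a[g]\|_{[0,1]}^p\le C(1\vee a)^{-\theta p}\,\ee\Big(\int_0^1\|g(s)\|^qds\Big)^{p/q},
\end{equation}
where $C$ does not depend on $a\ge0$ or on $g$.
\end{proposition}

\begin{proof}
By stopping, we may assume that $\int_0^1\|g(s)\|^qds$ is bounded. Choose $\alpha>0$ with $2\alpha+2\theta+\eta<1-2/q$, and suppose first that $p>(d+2)/(2\alpha)$. The factorization formula reads
\begin{align*}
Z^a[g](t)&=\frac{\sin\pi\alpha}{\pi}\int_0^t(t-s)^{\alpha-1}e^{-a(t-s)}G_{t-s}Y(s)\,ds,\\
Y(s,x)&:=\int_0^s\!\!\int_D(s-r)^{-\alpha}e^{-a(s-r)}G_{s-r}(x,y)g(r,y)F(dr,dy).
\end{align*}
The operator $G_t$ maps $L^p(D)$ into $E$ with norm at most $Ct^{-d/(2p)}$. By H\"older's inequality, the first formula therefore defines an operator from $L^p([0,1]\times D)$ to $\mathcal C([0,1];E)$ whose norm is bounded uniformly in $a$.

For $0<r\le1$ we have $e^{-ar}\le((1\vee a)r)^{-\theta}$. Burkholder's inequality, Lemma \ref{lem noise}(b) and H\"older's inequality give
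\begin{align*}
\ee|Y(s,x)|^p&\le C(1\vee a)^{-\theta p}\,\ee\Big(\int_0^s(s-r)^{-2\alpha-2\theta-\eta}\|g(r)\|^2dr\Big)^{p/2}\\
&\le C(1\vee a)^{-\theta p}\,\ee\Big(\int_0^1\|g(r)\|^qdr\Big)^{p/q}.
\end{align*}
This proves \eqref{conv} for large $p$. Apply it to $g\one_{(0,\tau]}$ for all stopping times $\tau$. Lenglart's inequality, Lemma \ref{lem dom}(a), then gives \eqref{conv} for all smaller $p$.
\end{proof}

If $m>1$, then $\rho<\gamma_*$ by (A2). In that case we can choose $q$ and $\theta$ in Proposition \ref{prop conv} so that
\begin{equation}\label{theta}
\theta(m-1)>\rho .
\end{equation}

\subsection{A moment estimate independent of the initial value}

We need a bound of the ``coming down from infinity'' type; compare \cite{MW}. The idea of following the supremum norm through geometric levels is taken from \cite{Sal}.

\begin{proposition}\label{prop down}
Assume $(H'_\eta)$, {\rm(A1)} and {\rm(A2)}. For every $\FF_0$-measurable initial value in $E$, equation \eqref{SPDE} has a unique global solution $v$. It is a strong Markov process, and its law is determined by the law of $v(0)$. Moreover, the variables
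\[
M_s:=1+\sup_{0<r\le1}r\,\|v(s+r)\|^{m-1},\qquad s\ge0,
\]
satisfy
\begin{equation}\label{M}
\ee[M_s^2\,|\,\FF_s]\le C .
\end{equation}
\end{proposition}

\begin{proof}
For globally Lipschitz coefficients, Proposition \ref{prop conv} with $p=q$ and Picard iteration give a pathwise unique strong solution. Truncating $b$ and $\sigma$, we obtain a unique solution up to its explosion time $\zeta$. The assertions on the law and the Markov property follow in the usual way once $\zeta=\infty$.

It suffices to prove that $\zeta>1$ a.s. and $\ee M_0^2\le C$. Indeed, this can then be applied to $v(s+\cdot)$ under $\pp(\,\cdot\,|A)$, for any $A\in\FF_s$ of positive probability.

Let $m=1$. Then $M_0=2$. Write $b(v)=b(0)+(L-V)v$ with $V\ge0$, and let $Z=Z^0[\sigma(v)]$. Before $\zeta$, we have $(\partial_t-\Delta+V)(v-Z)=b(0)+Lv-VZ$. By Lemma \ref{lem FK},
\[
\|v\|_{[0,t]}\le\|v(0)\|+\int_0^t\big(|b(0)|+L\|v(s)\|\big)ds+2\|Z\|_{[0,t]} .
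\]
Since $\sigma$ has linear growth, stopping, \eqref{conv} with $p=q$, and Gronwall's lemma show that $\zeta>1$.

Let $m>1$. For $R\in\dd$ put
\[
Z_R:=Z^{a_R}\big[\sigma(v)\one_{\{t<\zeta,\ \|v(t)\|\le4R\}}\big].
\]
By \eqref{conv} and \eqref{theta}, there is $\varepsilon>0$ such that
\begin{equation}\label{ZR}
\ee\|Z_R\|_{[0,1]}^p\le C_pR^{(1-\varepsilon)p}\quad\text{for all }p>0 .
\end{equation}
Set $V:=-b(v)/v$ where $|v|>R/4$, and $V:=a_R+4|b(v)|/R$ elsewhere. By (A1), there are constants $R_1\in\dd$ and $c_0\in(0,1]$ such that, for $R\ge R_1$,
\[
V\ge c_0a_R,\qquad|b(v)+Vv|\le VR/2 .
\]
Almost surely, on every interval $[s,t]\subset[0,1]\cap[0,\zeta)$ on which $\|v\|\le4R$, we have
\[
(\partial_t-\Delta+V)(v-Z_R)=b(v)+Vv+(a_R-V)Z_R .
\]
To see this, use \eqref{damped} and test against the eigenfunctions of $\Delta$. The remaining local martingales have constant quadratic variation on all such intervals, so they are constant there. Lemma \ref{lem FK} now gives
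\begin{equation}\label{level}
\|v(t)\|\le e^{-c_0a_R(t-s)}\|v(s)\|+R/2+(2+c_0^{-1})\|Z_R\|_{[0,1]} .
\end{equation}

Let $R_*\ge R_1$ be the smallest element of $\dd$ such that the last term in \eqref{level} is at most $R/4$ for all $R\in\dd$ with $R\ge R_*$. By \eqref{ZR} and Chebyshev's inequality, all moments of $R_*$ are bounded independently of $v(0)$.

Suppose that $R\ge R_*$ and $\|v(s)\|\le2R$. By \eqref{level} and continuity, $\|v\|$ cannot reach $4R$ during $[s,1]$. Taking $s=0$ and $R$ large shows that $\zeta>1$. Moreover, \eqref{level} gives $\|v(t)\|\le R$ for $s+(c_0a_R)^{-1}\log8\le t\le1$. Start from a level above $\|v(0)\|$ and descend, summing these geometric waiting times. We obtain
\[
\|v(t)\|\le R\quad\text{whenever }R\in\dd,\ R\ge R_*,\ CR^{1-m}\le t\le1 .
\]
Hence $M_0\le CR_*^{m-1}$, and \eqref{M} follows.
\end{proof}

\section{Transportation inequalities}

\subsection{The main results}

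Fix $T>0$, and equip $E_T:=\mathcal C([0,T];E)$ with the uniform norm $\|\cdot\|_{[0,T]}$. Let $P^{u_0}$ be the law on $E_T$ of the solution starting from $u_0\in E$. For $\beta\ge0$, consider the condition
\begin{equation}\tag{$S_\beta$}
\sup_{r\ge1}\Big\{r^{\beta-2}\,\Upsilon(r^{m-1})\max_{|z|\le r}\sigma(z)^2\Big\}<\infty
\end{equation}
and the cost
\[
\mathsf c_\beta(u,v):=
\begin{cases}
\|u-v\|_{[0,T]}^2+\|u-v\|_{[0,T]}^\beta,&\beta\ge2,\\[1mm]
\|u-v\|_{[0,T]}^2\,\big(1+\|u\|_{[0,T]}+\|v\|_{[0,T]}\big)^{\beta-2},&0\le\beta<2.
\end{cases}
\]
Weighted costs like the second one are familiar in finite dimensions; see \cite{Wang}. By the monotonicity properties of $\Upsilon$ in Lemma \ref{lem noise}(a), condition $(S_2)$ is equivalent to \eqref{criterion}.

\begin{theorem}\label{thm main}
Assume $(H'_\eta)$, {\rm(A1)}, {\rm(A2)} and $(S_\beta)$. There is a constant $C$ such that, for every $u_0\in E$ and every probability measure $Q$ on $E_T$,
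\begin{equation}\label{main}
\mathcal T_{\mathsf c_\beta}(Q,P^{u_0})\le C\,H(Q|P^{u_0}).
\end{equation}
In particular, under \eqref{criterion}, $P^{u_0}\in{\bf T_2}$ for the uniform metric, with a constant independent of $u_0$.
\end{theorem}

For the converse statements, $m$ must be the true order of the drift:
\begin{itemize}
\item[(A3).] $|b'(z)|\le L(1+|z|)^{m-1}$ for a.e. $z\in\rr$.
\end{itemize}

\begin{theorem}\label{thm iff}
Assume $(H'_\eta)$ and {\rm(A1)--(A3)}. Suppose that $|\sigma(z)|$ and $|\sigma(-z)|$ are non-decreasing for large $z>0$. Then the following are equivalent.
\begin{itemize}
\item[(i)] Condition \eqref{criterion} holds.
\item[(ii)] $P^{u_0}\in{\bf T_2}$ for all $u_0\in E$, with a constant independent of $u_0$.
\item[(iii)] $P^{u_0}\in{\bf T_1}$ for all $u_0\in E$, with a constant independent of $u_0$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm power}
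Assume {\rm(A1)--(A3)}. Suppose that $k(t)\asymp t^{-\eta}$ on $(0,1]$ with $\eta\in[0,1)$, and that $\sigma(z)\asymp(1+|z|)^\gamma$ on $\rr$ with $\gamma\ge0$. Put
\[
\beta:=2+(m-1)(1-\eta)-2\gamma,
\]
and fix $u_0\in E$.
\begin{itemize}
\item[(a)] If $m>1$, then for all large $r$, with constants that may depend on $u_0$,
\begin{equation}\label{tails}
e^{-Cr^\beta}\le P^{u_0}\big(\|u\|_{[0,T]}\ge r\big)\le e^{-cr^\beta}.
\end{equation}
If $m=1$, the upper bound holds, and the lower bound holds with any exponent larger than $\beta$ in place of $\beta$.
\item[(b)] Inequality \eqref{main} holds for $\mathsf c_\beta$, and fails for $\mathsf c_{\beta'}$ whenever $\beta'>\beta$.
\item[(c)] $P^{u_0}\in{\bf T_2}\iff P^{u_0}\in{\bf T_1}\iff\gamma\le\frac12(m-1)(1-\eta)$.
\end{itemize}
\end{theorem}

\begin{rem}
Consider the Allen--Cahn drift $b(z)=z-z^3$ with space-time white noise, and let $\sigma(z)=(1+z^2)^{\gamma/2}$ with $0\le\gamma<3/2$. Then $\beta=3-2\gamma$, and ${\bf T_2}$ holds if and only if $\gamma\le1/2$. In general, $(H'_\eta)$ gives $\Upsilon(a)\le Ca^{\eta-1}$ for $a\ge1$. So if (A1) holds with $(m-1)(1-\eta)\ge2$, then ${\bf T_2}$ holds for every Lipschitz $\sigma$.
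\end{rem}

Uniformity in $u_0$ allows random initial values, as in \cite{WZ,SW}. For a probability measure $\mu$ on $E$, put $P^\mu:=\int P^{u_0}\mu(du_0)$.

\begin{cor}\label{cor}
Under $(H'_\eta)$, {\rm(A1)}, {\rm(A2)} and \eqref{criterion}, we have $P^\mu\in{\bf T_2}$ on $E_T$ if and only if $\mu\in{\bf T_2}$ on $E$.
\end{cor}

\subsection{The proofs of Theorem \ref{thm main} and Corollary \ref{cor}}

We use the following representation of the entropy; see \cite[Lemma 3.1]{SW} and the proof of \cite[Theorem 5.6]{DGW}. It is a consequence of the martingale representation theorem and Girsanov's theorem, and uses no property of the coefficients.

\begin{lemma}\label{lem Girsanov}
Let $\{\FF_t\}$ be the augmented filtration of $B$, and let $u$ solve \eqref{SPDE} with $u_0\in E$. Suppose that $H(Q|P^{u_0})<\infty$, and set $d\qq:=\frac{dQ}{dP^{u_0}}(u)\,d\pp$. Then there is a predictable $\HH$-valued process $h$, vanishing after time $T$, such that $\widetilde B_t:=B_t-\int_0^th_s\,ds$ is a cylindrical Wiener process under $\qq$, and
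\[
H(Q|P^{u_0})=\frac12\,\ee^\qq\int_0^T\|h_s\|_\HH^2\,ds .
\]
\end{lemma}

The main step is the following stability estimate.

\begin{proposition}\label{prop stab}
Assume the hypotheses of Theorem \ref{thm main}. Let $h$ be predictable, with $\int_0^T\|h_s\|_\HH^2ds<\infty$ a.s. Let $v$ solve \eqref{SPDE}, and let $u$ be a continuous adapted $E$-valued solution of
\begin{equation}\label{controlled}
\partial_tu=\Delta u+b(u)+\sigma(u)\dot F+\sigma(u)\Gamma h
\end{equation}
on $[0,T]$. Put $w:=u-v$ and
\[
p:=\beta\vee2,\qquad\Psi(r):=r^2+r^p,\qquad U_s:=(1+\|u(s)\|)^{(2-\beta)_+}.
\]
Then, for every stopping time $\tau\le T$,
\begin{equation}\label{stab}
\ee\Psi\big(\|w\|_{[0,\tau]}\big)\le C\,\ee\Psi(\|w(0)\|)+C\,\ee\int_0^\tau U_s\|h_s\|_\HH^2\,ds .
\end{equation}
\end{proposition}

\begin{proof}
It is enough to treat $\tau\le\delta$, where $\delta\in(0,1]$ is a small constant independent of the initial values. The general case follows by applying this one to the processes shifted by $j\delta$, on the events $\{\tau>j\delta\}$, for $0\le j<T/\delta$.

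We may also assume that $u$ and $v$ are bounded on $[0,\tau]$. For this, restrict to the event $\{\|u(0)\|+\|v(0)\|<N\}$, stop when $\|u\|+\|v\|$ reaches $N$, and let $N\to\infty$ at the end. Set
\begin{gather*}
w_t^*:=\|w\|_{[0,t\wedge\tau]},\qquad w^*:=w^*_\delta,\qquad g:=(\sigma(u)-\sigma(v))\one_{(0,\tau]},\\
\tau_R:=\tau\wedge\inf\{t:\|w(t)\|>R\},\qquad Z^*:=\sup_{R\in\dd}\|Z^{a_R}[g]\|_{[0,\tau_R]} .
\end{gather*}

\medskip\noindent{\it Step 1: a pathwise inequality.}
Fix a sample point. Let $R$ be the smallest element of $\dd$ with $w^*\le R$, and write $a=a_R$ and $Z=Z^a[g]$. Then $\tau_R=\tau$, so $\|Z\|_{[0,\tau]}\le Z^*$.

By (A1), on $[0,\tau]\times D$ we can write $b(u)-b(v)=(L-V_0)w$, where $V_0$ is bounded and
\[
V_0\ge\kappa\int_0^1|v+rw|^{m-1}dr\ge c\,(|v|\vee|w|)^{m-1}.
\]
The last inequality follows from homogeneity and compactness. Define
\[
V:=V_0+1+a\one_{\{|w|\le w^*/2\}} .
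\]
If $R=1$, then $V\ge1=a$. If $R\ge2$, then $|w|>R/4$ wherever $|w|>w^*/2$. So in both cases, for a constant $c_1\in(0,1]$,
\begin{equation}\label{V}
V\ge c_1\big(a\vee|v|^{m-1}\big).
\end{equation}
By \eqref{damped}, on $[0,\tau]$,
\[
(\partial_t-\Delta+V)(w-Z)=(a-V)Z+(L+1)w+a\one_{\{|w|\le w^*/2\}}w+\sigma(u)\Gamma h .
\]
The first and third terms on the right are bounded in absolute value by $VZ^*/c_1$ and $Vw^*/2$, respectively. Lemma \ref{lem FK} and the continuity of $w$ give
\[
w^*\le\|w(0)\|+(1+c_1^{-1})Z^*+(L+1)\delta w^*+\tfrac12w^*+I,
\]
where
\[
I:=\sup_{t\le\tau,\ x\in D}\int_0^t\big\|K^V(t,x;s,\cdot)\sigma(u(s))\big\|_\HH\,\|h_s\|_\HH\,ds .
\]
Taking $(L+1)\delta\le1/4$, we obtain
\begin{equation}\label{step1}
w^*\le C\big(\|w(0)\|+Z^*+I\big).
\end{equation}

\medskip\noindent{\it Step 2: the control term.}
With $M_s$ as in Proposition \ref{prop down}, we show that
\begin{equation}\label{step2}
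I^2\le CR^{2-p}\,\Xi,\qquad\Xi:=\int_0^\tau M_s^2\,U_s\|h_s\|_\HH^2\,ds .
\end{equation}
Let $\phi:=1/\Upsilon$. At each point, $1\vee|u|\le2(R\vee|v|)$. Apply $(S_\beta)$ with $r=2(R\vee|v|)$ if $\beta\ge2$, and with $r=1\vee|u|$ if $\beta<2$. By Lemma \ref{lem noise}(a), in both cases
\[
\sigma(u(s,y))^2\le CR^{2-p}\,U_s\,\phi\big(a\vee|v(s,y)|^{m-1}\big).
\]
Fix $t\le\tau$ and $x\in D$. For $s<t$, write $K_s:=K^V(t,x;s,\cdot)$ and
\[
j(s):=k(t-s)\int_DK_s\,\phi\big(a\vee|v(s)|^{m-1}\big)dy,\qquad J(s):=\int_s^tj(r)\,dr .
\]
Lemma \ref{lem noise}(b) gives
\begin{equation}\label{j}
\|K_s\,\sigma(u(s))\|_\HH^2\le CR^{2-p}\,U_s\,j(s).
\end{equation}

We claim that $J(s)\le CM_s$. Let $\ell:=t-s$ and $n(r):=\int_DK_r|v(r)|^{m-1}dy$. By Lemma \ref{lem noise}(a), we have $\phi(a\vee z)\le\phi(a)+\phi(1/\ell)(1+\ell z)$ for $z\ge0$. Together with \eqref{V} and \eqref{FK1}, this yields
\[
j(r)\le k(t-r)\Big[\phi(a)e^{-c_1a(t-r)}+\phi(1/\ell)\big(1+\ell\,n(r)\big)\Big],\qquad\int_0^tn(r)\,dr\le\frac1{c_1}.
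\]
On the first half of $[s,t]$ we use $k(t-r)\le k(\ell/2)$. On the second half, the definition of $M_s$ gives $\ell\,n(r)\le2M_s$. Therefore
\[
J(s)\le\phi(a)\Upsilon(c_1a)+\phi(1/\ell)\Big[(1+2M_s)\int_0^\ell k(r)\,dr+\frac{\ell\,k(\ell/2)}{c_1}\Big].
\]
By Lemma \ref{lem noise}(a), the right side is at most $c_1^{-1}+e(1+2M_s)+2ec_1^{-1}$. This proves the claim.

Since $J'=-j$ a.e. and $J(t)=0$, we have $\int_0^tj(1+J)^{-2}ds\le1$. The Cauchy--Schwarz inequality and the claim give
\[
\Big(\int_0^t\sqrt{j(s)U_s}\,\|h_s\|_\HH\,ds\Big)^2\le\int_0^t(1+J(s))^2U_s\|h_s\|_\HH^2\,ds\le C\,\Xi .
\]
In view of \eqref{j}, this proves \eqref{step2}. Furthermore, $\one_{\{s\le\tau\}}U_s\|h_s\|_\HH^2$ is $\FF_s$-measurable. So \eqref{M} gives
\begin{equation}\label{Xi}
\ee\,\Xi\le C\,\ee\int_0^\tau U_s\|h_s\|_\HH^2\,ds .
\end{equation}

\medskip\noindent{\it Step 3: the stochastic term.}
We show that, for some $\varepsilon>0$ and for $r\in\{2,p\}$,
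\begin{equation}\label{step3}
\|Z^*\|_{L^r(\Omega)}\le C\delta^\varepsilon\|w^*\|_{L^r(\Omega)} .
\end{equation}
If $m=1$, then $a_R=1$ for all $R$, and $|g|\le Lw^*\one_{(0,\delta]}$. In this case \eqref{step3} follows directly from \eqref{conv}.

Let $m>1$, and let $R\in\dd$ now be deterministic. Split $g=g_1+g_2$, where $g_1:=g\one_{\{|v|\le|w|\}}$. By (A2),
\[
\|g_1(s)\|\le CR^\rho w^*\ \text{ on }(0,\tau_R],\qquad\|g_2(s)\|\le C(1+\|v(s)\|)^\rho w_s^* .
\]
With $q,\theta$ as in \eqref{theta}, Proposition \ref{prop conv} gives
\begin{equation}\label{g1}
\big\|\,\|Z^{a_R}[g_1]\|_{[0,\tau_R]}\big\|_{L^r(\Omega)}\le CR^{\rho-\theta(m-1)}\delta^{1/q}\|w^*\|_{L^r(\Omega)} .
\end{equation}

For $g_2$ we use different exponents. Since $\rho<\gamma_*$, there is $q'>2/(1-\eta)$ with $\nu:=\rho q'/(m-1)<1$. Choose $0<\theta'<\frac{1-\eta}2-\frac1{q'}$, and put
\[
A_t:=\int_0^t(1+\|v(s)\|)^{\rho q'}ds .
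\]
For $t<s\le\delta$ we have $(1+\|v(s)\|)^{m-1}\le CM_t/(s-t)$. Hence \eqref{M} implies $\ee[A_\delta-A_t\,|\,\FF_t]\le C\delta^{1-\nu}$. By Proposition \ref{prop conv} and Lemma \ref{lem dom}(b),
\begin{align}
\ee\|Z^{a_R}[g_2]\|_{[0,\delta]}^r&\le CR^{-r\theta'(m-1)}\,\ee\Big(\int_0^\delta(w_s^*)^{q'}dA_s\Big)^{r/q'}\notag\\
&\le CR^{-r\theta'(m-1)}\,\delta^{(1-\nu)r/q'}\,\ee(w^*)^r .\label{g2}
\end{align}
The powers of $R$ in \eqref{g1} and \eqref{g2} are negative. Summing the $L^r(\Omega)$ norms over $R\in\dd$ proves \eqref{step3}.

\medskip\noindent{\it Step 4: conclusion.}
Return to the random $R$ of Step 1. By \eqref{step1} and \eqref{step2}, either $w^*\le C(\|w(0)\|+Z^*)$ or $(w^*)^2R^{p-2}\le C\,\Xi$. Since $R\ge1\vee w^*$, we have $\Psi(w^*)\le2(w^*)^2R^{p-2}$. So in both cases
\[
\Psi(w^*)\le C\big(\Psi(\|w(0)\|)+\Psi(Z^*)+\Xi\big).
\]
Take expectations, and use \eqref{Xi} and \eqref{step3}. The constants do not depend on $\delta$, and $\ee\Psi(w^*)<\infty$. For small $\delta$, the term $C\,\ee\Psi(Z^*)$ is therefore absorbed by the left side. This proves \eqref{stab}.
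\end{proof}

\begin{proof}[Proof of Theorem \ref{thm main}]
We may assume that $H(Q|P^{u_0})<\infty$. Take $u$, $\qq$, $h$ and $\widetilde B$ from Lemma \ref{lem Girsanov}, and complete the filtration under $\qq$. Under $\qq$, the process $u$ has law $Q$ and solves \eqref{controlled} with the noise $\widetilde B$. Let $v$ solve \eqref{SPDE} with the noise $\widetilde B$ and the initial value $u_0$. Then $(u,v)$ is a coupling of $Q$ and $P^{u_0}$. If $\beta\ge2$, then \eqref{main} follows from \eqref{stab} with $\tau=T$.

Let $\beta<2$. For $N\in\dd$, put $T_N:=T\wedge\inf\{t:1+\|u(t)\|>N\}$. The smallest $N\in\dd$ with $N\ge1+\|u\|_{[0,T]}$ satisfies $T_N=T$. Hence
\[
\mathsf c_\beta(u,v)\le C\sum_{N\in\dd}N^{\beta-2}\|u-v\|_{[0,T_N]}^2 .
\]
Applying \eqref{stab} to each term, we get
\begin{align*}
\ee^\qq\mathsf c_\beta(u,v)&\le C\,\ee^\qq\int_0^TU_s\|h_s\|_\HH^2\sum_{N\in\dd,\ N\ge1+\|u(s)\|}N^{\beta-2}\,ds\\
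&\le C\,\ee^\qq\int_0^T\|h_s\|_\HH^2\,ds .
\end{align*}
By Lemma \ref{lem Girsanov}, this is \eqref{main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The map $u\mapsto u(0)$ is $1$-Lipschitz, so $P^\mu\in{\bf T_2}$ implies $\mu\in{\bf T_2}$. Conversely, disintegrate $Q=\int Q^{u_0}\nu(du_0)$ with respect to the initial value. Then
\[
H(Q|P^\mu)=H(\nu|\mu)+\int H(Q^{u_0}|P^{u_0})\,\nu(du_0).
\]
Theorem \ref{thm main} and the convexity of $W_2^2$ bound $W_2(Q,P^\nu)^2$ by a constant times the last integral. Proposition \ref{prop stab} with $h=0$ and $\beta=2$ gives $W_2(P^\nu,P^\mu)\le CW_2(\nu,\mu)$. The triangle inequality finishes the proof.
\end{proof}

\subsection{The proof of Theorem \ref{thm iff}}

Only (iii)$\Rightarrow$(i) remains to be proved. Replacing $\sigma$ by $-\sigma$ does not change the law of the solution. Also, $-u$ solves an equation of the same type, with coefficients $-b(-\,\cdot)$ and $\sigma(-\,\cdot)$ and noise $-F$. It is therefore enough to bound $\sigma(R)^2\Upsilon(R^{m-1})$ as $R\to+\infty$, assuming that $\sigma$ is non-negative and non-decreasing near $+\infty$.

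By \eqref{BG}, $\|u\|_{[0,T]}$ has all moments. Put $\bar u:=\ee u$ and $\bar b:=\ee\,b(u)$, so that $(\partial_t-\Delta)\bar u=\bar b$. Applying \eqref{BG} to point evaluations, we get for every $p\ge1$
\begin{equation}\label{centered}
\ee|u(t,x)-\bar u(t,x)|^p\le C_p,\quad\text{uniformly in }u_0,\ t\le T\text{ and }x .
\end{equation}
With (A3), this gives the pointwise bounds
\begin{equation}\label{bbar}
|\bar b|\le C(1+|\bar u|)^m,\qquad\|b(u)-\bar b\|_{L^2(\Omega)}\le C(1+|\bar u|)^{m-1}.
\end{equation}

Let $x_0$ be the center of $D$. Take $u_0(x)=C_0R\prod_{i=1}^d\sin(\pi x_i)$, so that $G_tu_0=e^{-d\pi^2t}u_0$. Choose $C_0$, depending only on $d$, so that $G_tu_0\ge3R$ on $\bb(x_0,1/4)$ for $t\le1$. Let
\[
\delta:=\varepsilon R^{1-m},\qquad0<\varepsilon\le T\wedge\tfrac1{16}.
\]
As long as $\|\bar u(t)-G_tu_0\|\le R$, we have $\|\bar b(t)\|\le CR^m$ by \eqref{bbar}. If $\varepsilon$ is a small enough constant, continuity therefore gives $\|\bar u(t)-G_tu_0\|\le R$ for all $t\le\delta$. In particular,
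\begin{equation}\label{mean}
\|\bar u\|_{[0,\delta]}\le CR,\qquad\bar u\ge2R\ \text{ on }[0,\delta]\times\bb(x_0,1/4).
\end{equation}

We also need a lower bound on all of $D$. By (A1) and (A3), $b(z)\ge-C(1+z_+)^m-Lz_-$. So \eqref{centered} gives $\bar b\ge-C(1+\bar u_-)$ on the set $\{\bar u\le0\}$. Since $u_0\ge0$, the maximum principle yields
\[
\|\bar u_-(t)\|\le C\int_0^t(1+\|\bar u_-(s)\|)\,ds .
\]
Hence $\bar u\ge-C$ on $[0,\delta]\times D$. For large $R$, we have $\sigma(z)\ge\sigma(R)\one_{\{z\ge R\}}-C(1+z_-)^{1+\rho}$ for all $z$. Using \eqref{centered}, \eqref{mean} and Chebyshev's inequality, we conclude that
\begin{equation}\label{Esigma}
\ee\,\sigma(u(s,y))\ge\tfrac12\sigma(R)\one_{\bb(x_0,1/4)}(y)-C,\qquad s\le\delta,\ y\in D .
\end{equation}

Now consider
\[
N:=Z^0[\sigma(u)](\delta,x_0)=(u-\bar u)(\delta,x_0)-\int_0^\delta G_{\delta-s}\big(b(u(s))-\bar b(s)\big)(x_0)\,ds .
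\]
By \eqref{centered}--\eqref{mean}, $\|N\|_{L^2(\Omega)}\le C+C\delta R^{m-1}\le C$. On the other hand, It\^o's isometry and Jensen's inequality give
\[
\ee N^2\ge\int_0^\delta\big\|G_r(x_0,\cdot)\,\ee\,\sigma(u(\delta-r))\big\|_\HH^2\,dr .
\]
For $r\le1/16$ we have $\int_{\bb(x_0,\sqrt r)}G_r(x_0,y)\,dy\ge c$. Indeed, by scaling, the probability that Brownian motion stays in this ball up to time $r$ does not depend on $r$. Pair the function inside the norm with the element $\mathsf h_{x_0,\sqrt r}$ of Lemma \ref{lem noise}(c), and use \eqref{Esigma}. This gives
\[
\big\|G_r(x_0,\cdot)\,\ee\,\sigma(u(\delta-r))\big\|_\HH^2\ge c\,k(r)\,(\sigma(R)-C)_+^2 .
\]
By Lemma \ref{lem noise}(a), $\int_0^\delta k(r)\,dr\ge\frac12\Upsilon(1/\delta)\ge\frac\varepsilon2\Upsilon(R^{m-1})$. Therefore
\[
(\sigma(R)-C)_+^2\,\Upsilon(R^{m-1})\le C .
\]
Since $\Upsilon(R^{m-1})\le\Upsilon(1)<\infty$, this proves (i).\qed

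\subsection{The proof of Theorem \ref{thm power}}

Hypothesis (A2) forces $\gamma\le1+\rho$. Thus $\gamma<1+\gamma_*$ and $\beta>0$ if $m>1$, while $\gamma\le1$ and $\beta\ge0$ if $m=1$. By Lemma \ref{lem noise}(a), $\Upsilon(a)\asymp a^{\eta-1}$ for $a\ge1$. So $(S_\beta)$ holds, and Theorem \ref{thm main} gives \eqref{main}.

\medskip\noindent{\it Step 1: the upper bound.}
Choose $r_0$ with $P^{u_0}(\|u\|_{[0,T]}\le r_0)\ge1/2$. Let $r\ge2r_0+1$, and suppose that $A:=\{\|u\|_{[0,T]}\ge r\}$ has positive probability. Under any coupling of $Q:=P^{u_0}(\,\cdot\,|A)$ and $P^{u_0}$, the cost $\mathsf c_\beta$ is at least $cr^\beta$ with probability at least $1/2$. Since $H(Q|P^{u_0})=-\log P^{u_0}(A)$, inequality \eqref{main} gives the upper bound in \eqref{tails}.

The same argument applies to any cost $\mathsf c_{\beta'}$. Moreover, ${\bf T_1}$ implies Gaussian tails by \eqref{BG}, and $\beta\ge2$ if and only if $\gamma\le\gamma_*$. So (b) and (c) follow from the lower bounds in (a), which we now prove.

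For $R\ge1$ and $\ell>0$, let $\mathcal G(R,\ell)$ be the set of $\varphi\in E$ such that $\|\varphi\|=R$ and $|\varphi|\ge R/2$ on some ball $\bb(x_0,\ell)\subset D$. Let $\tau(R)$ be the first time at which $\|u\|=R$. Fix $\varepsilon\in(0,1]$. In Steps 2 and 3, the constants $c,C$ may depend on $\varepsilon$, but not on $R$, $\ell$ or $\Lambda$.

\medskip\noindent{\it Step 2: raising the level by a factor $\Lambda$.}
Let $\Lambda\ge16$ be so large that $\exp(-\Lambda^\varepsilon)\le1/(8\Lambda)$. Suppose that
\begin{equation}\label{start}
u(0)\in\mathcal G(R,\ell),\qquad\ell^2\le(\Lambda R)^{1-m},
\end{equation}
and write $\tau=\tau(\Lambda R)$. Passing to $-u$ if necessary, we may assume that $u(0)\ge R/2$ on $\bb(x_0,\ell)$.

Let $\chi(x):=(1-|x-x_0|^2/\ell^2)_+$, and let $\psi$ be the probability density proportional to $\chi^{2+2/\varepsilon}$. Then $|\Delta\psi|\le C\ell^{-d-2}\chi^{2/\varepsilon}$. Distinguishing the cases $\chi\ge\Lambda^{-\varepsilon/2}$ and $\chi<\Lambda^{-\varepsilon/2}$, we find
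\begin{equation}\label{psi}
|\Delta\psi|\le C\ell^{-2}\big(\Lambda^\varepsilon\psi+\Lambda^{-1}\ell^{-d}\one_{\bb(x_0,\ell)}\big).
\end{equation}
Take $\mathsf h=\mathsf h_{x_0,\ell}$ from Lemma \ref{lem noise}(c), and let $\alpha>0$. Let $\qq$ be the Girsanov transform of $\pp$ under which $B$ has drift $\alpha\mathsf h$ on $[0,\ell^2]$. Under $\qq$, the semimartingale $X_t:=\int_D\psi\,u(t)\,dx$ has drift
\begin{equation}\label{drift}
\int_D\big(u\Delta\psi+\psi\,b(u)+\alpha\,\psi\,\sigma(u)\Gamma\mathsf h\big)dx .
\end{equation}

Let $S:=\tau\wedge\ell^2\wedge\inf\{t:X_t=R/4\}$ and $Y_t:=\int_D\psi|u(t)|\,dx$. Up to time $S$, we have $\|u\|\le\Lambda R$ and $Y\ge X\ge R/4$. By \eqref{psi}, (A3) and \eqref{start}, the first two terms of \eqref{drift} contribute at least $-C\ell^{-2}\Lambda^\varepsilon Y$. For the third term,
\[
\int_D\psi\,\sigma(u)\Gamma\mathsf h\,dx\ge c\int_D\psi|u|^\gamma dx\ge cR^{\gamma-1}\Lambda^{-(1-\gamma)_+}Y .
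\]
Here we used Jensen's inequality if $\gamma\ge1$, and $|u|\le\Lambda R$ if $\gamma<1$. Choose
\[
\alpha:=C_1\ell^{-2}R^{1-\gamma}\Lambda^{\varepsilon+(1-\gamma)_+}
\]
with $C_1$ a large constant. Then \eqref{drift} is at least $\ell^{-2}\Lambda^\varepsilon X$ up to time $S$. So the process $\exp(-\ell^{-2}\Lambda^\varepsilon t)(X_t-R/4)$, stopped at $S$, is a bounded $\qq$-submartingale. Consequently
\[
R/4\le\Lambda R\,\big(\qq(\tau\le\ell^2)+\exp(-\Lambda^\varepsilon)\big),
\]
and therefore
\begin{equation}\label{Qtau}
\qq(\tau\le\ell^2)\ge\frac1{8\Lambda}.
\end{equation}

We have $\ee(d\qq/d\pp)^2=\exp(\alpha^2\ell^2\|\mathsf h\|_\HH^2)$ and $\|\mathsf h\|_\HH^2\le C\ell^{2\eta}$. By the Cauchy--Schwarz inequality, every event $A$ satisfies
\begin{equation}\label{PQ}
\pp(A)\ge\qq(A)^2\exp\Big(-C\Lambda^{2\varepsilon+2(1-\gamma)_+}R^{2-2\gamma}\ell^{-2(1-\eta)}\Big).
\end{equation}

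\medskip\noindent{\it Step 3: the width of the new peak, for $m>1$.}
Since $\gamma-1<\gamma_*\le(m-1)/2$, we can choose $\varepsilon$ with
\[
\varepsilon+(\gamma-1)_+<(m-1)/2 .
\]
Put $\ell':=\Lambda^{-(m-1)/2}\ell$. On $\{\tau\le\ell^2\}$, write
\[
u(\tau)=G_\tau u(0)+\widetilde Z(\tau)+\int_0^\tau G_{\tau-s}\Phi(s)\,ds,\qquad\Phi:=b(u)+\alpha\,\sigma(u)\Gamma\mathsf h,
\]
where $\widetilde Z$ is the undamped stochastic convolution of $\sigma(u)\one_{(0,\tau\wedge\ell^2]}$ with the $\qq$-noise.

Before time $\tau$, we have $|\Phi|\le C\ell^{-2}R\Lambda^{1+\varepsilon+(\gamma-1)_+}$. Odd reflection across the faces of $D$ gives $\|\nabla G_t\varphi\|\le Ct^{-1/2}\|\varphi\|$. So, between two points at distance at most $\ell'$, the last integral varies by at most
\[
CR\,\Lambda^{1+\varepsilon+(\gamma-1)_+-(m-1)/2}.
\]
Fix $\Lambda$ so large that this is at most $\Lambda R/4$.

Next, choose $q>2/(1-\eta)$ with $\gamma-(m-1)/q<1$. By \eqref{conv} and \eqref{start},
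\[
\ee^\qq\|\widetilde Z\|_{[0,\ell^2]}\le C(\Lambda R)^\gamma\ell^{2/q}\le C(\Lambda R)^{\gamma-(m-1)/q}.
\]
Hence there is $\bar R$, independent of $\ell$, such that $\qq(\|\widetilde Z\|_{[0,\ell^2]}>R)\le1/(16\Lambda)$ for $R\ge\bar R$.

Suppose that $\tau\le\ell^2$ and $\|\widetilde Z\|_{[0,\ell^2]}\le R$. Then $u(\tau)$ varies by at most $4R+\Lambda R/4\le\Lambda R/2$ over distances at most $\ell'$. So $|u(\tau)|\ge\Lambda R/2$ within distance $\ell'$ of a maximum point of $|u(\tau)|$. This ball lies in $D$, because $u(\tau)$ vanishes on $\partial D$. By \eqref{Qtau} and \eqref{PQ}, under \eqref{start} and for $R\ge\bar R$,
\begin{equation}\label{onestep}
\pp\big(\tau\le\ell^2,\ u(\tau)\in\mathcal G(\Lambda R,\ell')\big)\ge(16\Lambda)^{-2}\exp\big(-C_\Lambda R^{2-2\gamma}\ell^{-2(1-\eta)}\big).
\end{equation}

\medskip\noindent{\it Step 4: iteration.}
Now let $u$ start from the given $u_0$, and allow the constants to depend on it. Fix $R_0>1+\|u_0\|$, with $R_0\ge\bar R$ if $m>1$.

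We first check that $\pp(\tau(R_0)\le T/2)>0$. Otherwise $\|u\|_{[0,T/2]}\le R_0$ a.s., also under any equivalent measure. Fix a ball in $D$, define $\psi$, $X$ and $\mathsf h$ as in Step 2, and give $B$ the drift $\alpha\mathsf h$ on $[0,T/2]$. Since $\sigma\ge c$, the drift \eqref{drift} is at least $c\alpha-C$. For large $\alpha$, this contradicts $|X|\le R_0$ after taking expectations.

As $\ell\downarrow0$, the sets $\mathcal G(R_0,\ell)$ increase to $\{\varphi\in E:\|\varphi\|=R_0\}$. So for all small $\ell_0$,
\begin{equation}\label{first}
\pp\big(\tau(R_0)\le T/2,\ u(\tau(R_0))\in\mathcal G(R_0,\ell_0)\big)>0 .
\end{equation}

Let $m=1$. Fix such an $\ell_0$ with $\ell_0^2\le1\wedge(T/2)$. Use the strong Markov property, and apply \eqref{Qtau} and \eqref{PQ} with $R=R_0$, $\ell=\ell_0$ and $\Lambda=r/R_0$. For large $r$, we obtain
\[
\pp(\|u\|_{[0,T]}\ge r)\ge cr^{-2}\exp(-Cr^{\beta+2\varepsilon}).
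\]
Since $\varepsilon$ is arbitrary, this is the required bound.

Let $m>1$, with $\Lambda$ as fixed in Step 3. Put $R_j:=\Lambda^jR_0$ and $\ell_j:=\Lambda^{-j(m-1)/2}\ell_0$. Take $\ell_0$ so small that \eqref{first} holds, $\ell_0^2\le(\Lambda R_0)^{1-m}$ and $\sum_j\ell_j^2\le T/2$. Then, for all $j$,
\[
\ell_j^2\le(\Lambda R_j)^{1-m},\qquad R_j^{2-2\gamma}\ell_j^{-2(1-\eta)}=C\Lambda^{j\beta}.
\]
By \eqref{first}, \eqref{onestep} and the strong Markov property,
\[
\pp\big(\|u\|_{[0,T]}\ge R_n\big)\ge c\prod_{j=0}^{n-1}(16\Lambda)^{-2}e^{-C\Lambda^{j\beta}}\ge e^{-CR_n^\beta}.
\]
Since $R_{n+1}=\Lambda R_n$, the lower bound in \eqref{tails} follows.\qed

\section{Appendix}

Let $H_t(x):=(4\pi t)^{-d/2}e^{-|x|^2/(4t)}$. Then $0\le G_t(x,y)\le H_t(x-y)$ and
\begin{equation}\label{fH}
k(t)=\|H_t\|_\HH^2=\int_{\rr^d}H_{2t}\,df,\qquad
f*H_t(x)=\int_{\rr^d}\cos(2\pi\xi\cdot x)e^{-4\pi^2t|\xi|^2}\lambda(d\xi).
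\end{equation}
In particular, $0\le f*H_t\le k(t/2)$.

\begin{lemma}\label{lem noise}
Assume $(H'_\eta)$.
\begin{itemize}
\item[(a)] The function $k$ is positive and non-increasing, and $k(t)\le A^{d/2}k(At)$ for $A\ge1$. The function $\phi=1/\Upsilon$ is non-decreasing, and $\phi(Aa)\le A\phi(a)$ for $A\ge1$. For $t>0$,
\[
tk(t)\le\int_0^tk(r)\,dr,\qquad\tfrac12\Upsilon(1/t)\le\int_0^tk(r)\,dr\le e\,\Upsilon(1/t).
\]
\item[(b)] If $0\le K\le H_t(x-\cdot)$ on $D$ and $g$ is bounded on $D$, then
\[
\|Kg\|_\HH^2\le2^{d/2}k(t)\int_DKg^2\,dy .
\]
\item[(c)] For every ball $\bb(x_0,\ell)\subset D$ there is $\mathsf h=\mathsf h_{x_0,\ell}\in\HH$ such that
\[
\one_{\bb(x_0,\ell)}\le\Gamma\mathsf h\le2,\qquad\|\mathsf h\|_\HH^2\le C/k(\ell^2).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) The bound on $k$ follows from \eqref{fH} and $H_t\le A^{d/2}H_{At}$. By \eqref{def k}, $k$ and $\Upsilon$ are non-increasing and $a\Upsilon(a)$ is non-decreasing. For the last inequalities, note that $e^{-r/t}\ge e^{-1}$ on $[0,t]$ and that $\int_t^\infty e^{-r/t}k(r)\,dr\le tk(t)$.

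(b) Extend $K$ by zero outside $D$. In \eqref{inner}, use $2|g(y)g(y')|\le g(y)^2+g(y')^2$ and the symmetry of $f$. This gives
\[
\|Kg\|_\HH^2\le\int_DKg^2\,(f*K)\,dy\le k(t/2)\int_DKg^2\,dy .
\]
Now apply (a).

(c) Let $A:=2^{1+d/2}$ and $t:=A\ell^2$. For $|x|\le\ell$,
\[
1-\cos(2\pi\xi\cdot x)\le2\pi^2\ell^2|\xi|^2\le A^{-1}e^{2\pi^2t|\xi|^2}.
\]
By \eqref{fH} and (a), it follows that $f*H_t(x)\ge k(t/2)-A^{-1}k(t/4)\ge\frac12k(t/2)$. Take $\mathsf h:=2H_t(\cdot-x_0)/k(t/2)$. Then $\Gamma\mathsf h$ satisfies the stated bounds, and
\[
\|\mathsf h\|_\HH^2=\frac{4k(t)}{k(t/2)^2}\le\frac4{k(t/2)}\le\frac C{k(\ell^2)}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem FK}
Let $V$ be a bounded Borel function on $[0,\tau]\times D$, with $V\ge a\ge0$. There is a kernel $K^V$ such that
\begin{equation}\label{FK1}
\begin{gathered}
0\le K^V(t,x;s,y)\le e^{-a(t-s)}G_{t-s}(x,y),\\
\int_0^t\!\!\int_DK^V(t,x;s,y)V(s,y)\,dyds\le1,
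\end{gathered}
\end{equation}
with the following property. If $(\partial_t-\Delta+V)z=\Phi\in L^2([0,\tau]\times D)$ and $z(0)\in L^2(D)$, then for every $t\in(0,\tau]$ and a.e. $x$,
\[
z(t,x)=\int_DK^V(t,x;0,y)z(0,y)\,dy+\int_0^t\!\!\int_DK^V(t,x;s,y)\Phi(s,y)\,dyds .
\]
\end{lemma}

\begin{proof}
This is the Feynman--Kac formula. Let $X$ be Brownian motion with generator $\Delta$, started at $x$, and let $\tau_D$ be its exit time from $D$. Put $\mathcal E_r:=\exp(-\int_0^rV(t-r',X_{r'})\,dr')$. Then $K^V(t,x;s,\cdot)$ is the density of the measure
\[
A\mapsto\mathbf E\big[\mathcal E_{t-s};\ X_{t-s}\in A,\ t-s<\tau_D\big].
\]
The first bound in \eqref{FK1} is immediate. The integral in the second equals $1-\mathbf E\,\mathcal E_{t\wedge\tau_D}$. The representation is classical for bounded data, and extends to square integrable data by approximation.
\end{proof}

\begin{lemma}\label{lem dom}
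Let $X$ and $A$ be continuous, adapted, non-negative and non-decreasing processes on $[0,\delta]$, with $A_0=0$.
\begin{itemize}
\item[(a)] If $\ee X_S\le\ee A_S$ for all stopping times $S\le\delta$, then $\ee X_\delta^r\le C_r\,\ee A_\delta^r$ for $0<r<1$.
\item[(b)] If $X$ is bounded and $\ee[A_\delta-A_t\,|\,\FF_t]\le\varepsilon$ for all $t\le\delta$, then for all $r>0$,
\[
\ee\Big(\int_0^\delta X_s\,dA_s\Big)^r\le C_r\,\varepsilon^r\,\ee X_\delta^r .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) is Lenglart's inequality \cite[Proposition IV.4.7]{RY}.

In (b), the hypothesis extends to stopping times by right continuity and optional sampling. Suppose first that $r\le1$, and put $S_j:=\inf\{t:X_t\ge2^j\}$ for $j\in\mathbb Z$. Then
\[
\int_0^\delta X\,dA\le\sum_{j\in\mathbb Z}2^{j+1}\one_{\{S_j\le\delta\}}(A_\delta-A_{S_j}).
\]
By subadditivity and the conditional Jensen inequality, the $r$th moment is at most
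\[
\varepsilon^r\sum_j2^{(j+1)r}\,\pp(X_\delta\ge2^j)\le C_r\,\varepsilon^r\,\ee X_\delta^r .
\]

Suppose that $r>1$. For every stopping time $S\le\delta$, integration by parts gives
\begin{align*}
\ee\Big[\int_S^\delta X\,dA\,\Big|\,\FF_S\Big]&=\ee\Big[X_S(A_\delta-A_S)+\int_S^\delta(A_\delta-A_s)\,dX_s\,\Big|\,\FF_S\Big]\\
&\le\ee[\varepsilon X_\delta\,|\,\FF_S].
\end{align*}
Let $N$ be a continuous adapted increasing process with $N_0=0$, such that $\ee[N_\delta-N_S|\FF_S]\le\ee[Y|\FF_S]$ for all $S$. The Garsia--Neveu lemma \cite[Chapter VI, Theorem 99]{DM} states that then $\ee N_\delta^r\le r^r\,\ee Y^r$. Apply it with $N=\int_0^\cdot X\,dA$ and $Y=\varepsilon X_\delta$.
\end{proof}

\end{document}
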